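\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\htau}{\hat{\tau}_{\mathrm{adj}}}
\newcommand{\hdtau}{\hat{\tau}_{\mathrm{adj}}^{\mathrm{de}}}
\newcommand{\taue}{\hat{\tau}_{e}}
\newcommand{\swaps}{\sum_{\mathrm{swaps}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof of the Lei--Ding theorem on regression adjustment\\ with a diverging number of covariates}
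\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares is a standard way to use covariates in a completely randomized experiment. Lei and Ding expanded the regression-adjusted estimator and a debiased version of it when the number of covariates diverges, and deduced that both are asymptotically normal. We give a short proof of these results under the same assumptions, with a remainder that is smaller by a logarithmic factor. The normal equations give exact formulas for the errors of both estimators, and an elementary second-moment inequality controls the terms in these formulas. Asymptotic normality needs only this inequality and the classical central limit theorem for a sample mean. A short trace calculation extends the expansion to the full range of leverage scores.
\end{abstract}

\section{Introduction}

\subsection{The randomization model}

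Consider $n$ units with fixed vectors of potential outcomes $Y(1),Y(0)\in\R^n$ under treatment and control \citep{neyman}. The target is the average treatment effect $\tau=n^{-1}\sum_{i}\{Y_i(1)-Y_i(0)\}$. The treatment group $\T_1$ is drawn uniformly from the subsets of $\{1,\ldots,n\}$ of size $n_1$, and the other $n_0=n-n_1$ units form the control group $\T_0$. We observe $Y_i(t)$ for $i\in\T_t$. Nothing other than the assignment is random.

We write $\one$ for the vector of ones and $I$ for the identity matrix. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. For matrices, $\|\cdot\|_{\op}$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order.

\subsection{Estimation with many covariates}

Let $X\in\R^{n\times p}$, $p\ge1$, be a fixed covariate matrix with rows $x_i\tran$, normalized to have centered columns and rank $p$. Its hat matrix and maximum leverage score are
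\[
H=X(X\tran X)^{-1}X\tran,\qquad \kappa=\max_i H_{ii}\in[p/n,1].
\]
In response to \citet{freedman}, \citet{lin} studied a separate least squares fit in each arm and proved asymptotic normality for fixed $p$. \citet{leiding} allowed $p$ to diverge. Their main theorem expands Lin's estimator and a debiased estimator under $\kappa\log p\to0$. It yields asymptotic normality of the former when $\kappa p\to0$ and of the latter when $\kappa^2p\log p\to0$.

\subsection{Our contributions}

We reprove this expansion and the four theorems that accompany it. Our Theorems~\ref{thm:expansion}--\ref{thm:variance} imply the theorems with the same numbers in \citet{leiding}. Three observations shorten the proof.

First, we do not solve the normal equations, so there is no random inverse to expand. Substituting them once into the error of the intercept gives exact formulas for both estimators. One covariance bound then handles the quadratic term, the higher order terms and the error of the bias correction together.

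Second, this covariance bound takes a few lines. It uses only that the centered assignment indicators are exchangeable, take two values and sum to zero.

Third, whenever $\kappa^2p\to0$, the same second-moment inequality controls the sample Gram matrix. Asymptotic normality therefore needs no exponential concentration inequality of any kind.

The only result that we quote without proof is the central limit theorem of \citet{hajek} for a simple random sample mean. The expansion itself does not use it.

\section{Regression Adjustment}

\subsection{Point estimators}

For $t=0,1$, let $(\mu_t,\beta_t)$ be the least squares coefficients of $Y(t)$ on $(\one,X)$ in the whole population, and let $e(t)=Y(t)-\mu_t\one-X\beta_t$. Then $\one\tran e(t)=0$, $X\tran e(t)=0$ and $\tau=\mu_1-\mu_0$. Let $(\hat\mu_t,\hat\beta_t)$ be the coefficients of the same regression computed from the units in $\T_t$, with residuals $\hat e_i=Y_i(t)-\hat\mu_t-x_i\tran\hat\beta_t$ for $i\in\T_t$. If the fit is not unique, any solution may be used. Put
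\[
\Delta_t=\frac1n\sum_{i=1}^nH_{ii}e_i(t),\qquad
\hat\Delta_t=\frac1{n_t}\sum_{i\in\T_t}H_{ii}\hat e_i,\qquad
\Delta=\max_{t}|\Delta_t|.
\]
The estimators of \citet{lin} and \citet{leiding} are, respectively,
\[
\htau=\hat\mu_1-\hat\mu_0,\qquad
\hdtau=\Big(\hat\mu_1+\frac{n_0}{n_1}\hat\Delta_1\Big)-\Big(\hat\mu_0+\frac{n_1}{n_0}\hat\Delta_0\Big).
\]
We compare both with $\taue=n_1^{-1}\sum_{i\in\T_1}e_i(1)-n_0^{-1}\sum_{i\in\T_0}e_i(0)$.

\subsection{Variance estimators}

The asymptotic variance and its four estimators are
\[
\sigma_n^2=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}-\frac{\|e(1)-e(0)\|^2}{n},\qquad
\hat\sigma^2_{\HC j}=\sum_{t=0,1}\frac{n}{n_t(n_t-1)}\sum_{i\in\T_t}\zeta_{ij}^2\hat e_i^2 .
\]
For $i\in\T_t$ and $j=0,1,2,3$, the factor $\zeta_{ij}^2$ equals $1$, $(n_t-1)/(n_t-p)$, $(1-H_{t,ii})^{-1}$ and $(1-H_{t,ii})^{-2}$, respectively. Here $H_{t,ii}=x_i\tran(X_t\tran X_t)^{-1}x_i$, and $X_t$ consists of the rows of $X$ in $\T_t$.

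\section{Main Results}

\subsection{Regularity conditions}

Limits are taken along a sequence of populations with $n\to\infty$. Let $\cE_2=\max_t\|e(t)\|^2/n$ and $\cE_\infty=\max_t\|e(t)\|_\infty$. We use the four conditions of \citet{leiding}.

\begin{assumption}\label{a1}
$n/n_t=O(1)$ for $t=0,1$.
\end{assumption}

\begin{assumption}\label{a2}
$\kappa\log(p+1)=o(1)$.
\end{assumption}

They write this condition as $\kappa\log p=o(1)$, which is equivalent for $p\ge2$. Their proofs take it to include $\kappa=o(1)$, and our form makes this explicit for $p=1$.

\begin{assumption}\label{a3}
$e(1)\tran e(0)>-(1-\eta)\|e(1)\|\,\|e(0)\|$ for a constant $\eta\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a4}
$\cE_\infty^2=o(n\cE_2)$.
\end{assumption}

Assumption~\ref{a3} keeps $\sigma_n^2$ of the same order as $\cE_2$, and Assumption~\ref{a4} gives the central limit theorem for $\taue$.

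\subsection{Asymptotic expansions and consistency}

The main theorem needs only the first two conditions.

\begin{theorem}\label{thm:expansion}
Let $\delta_n=\{\cE_2(\kappa^2p+\kappa)/n\}^{1/2}$. Under Assumptions~\ref{a1} and~\ref{a2},
\begin{align*}
\htau-\tau&=\taue+\frac{n_1}{n_0}\Delta_0-\frac{n_0}{n_1}\Delta_1+\OP(\delta_n),\\
\hdtau-\tau&=\taue+\OP(\delta_n).
\end{align*}
In particular, $\htau-\tau=\taue+\OP(\Delta+\delta_n)$.
\end{theorem}

The original remainder has $\kappa^2p\log p+\kappa$ in place of $\kappa^2p+\kappa$. Since $\kappa^2p+\kappa\le2(\kappa^2p\log p+\kappa)$ for all $p\ge1$, Theorem~\ref{thm:expansion} contains the original statement, together with the refinement in its supplement. Consistency is a direct consequence.

\begin{theorem}\label{thm:consistency}
Let Assumptions~\ref{a1} and~\ref{a2} hold. If $\cE_2(\kappa p+1)=o(n)$, then $\htau-\tau=\oP(1)$. If $\cE_2(\kappa^2p+1)=o(n)$, then $\hdtau-\tau=\oP(1)$.
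\end{theorem}

\subsection{Asymptotic normality and variance estimation}

The remainder is negligible relative to $\taue$ when $\kappa^2p=o(1)$. This condition implies Assumption~\ref{a2}, because $\log(p+1)\le p^{1/2}$.

\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{a1}--\ref{a4} hold. If $\kappa^2p=o(1)$ and $n\Delta^2=o(\cE_2)$, then $n^{1/2}(\htau-\tau)/\sigma_n\rightsquigarrow N(0,1)$.
\end{theorem}

By the Cauchy--Schwarz inequality and $\sum_iH_{ii}^2\le\kappa p$,
\begin{equation}\label{eq:Delta}
n\Delta^2\le\kappa p\,\cE_2 .
\end{equation}
Thus $\kappa p=o(1)$ suffices in Theorem~\ref{thm:lin}. After debiasing, the condition on $\Delta$ disappears.

\begin{theorem}\label{thm:debiased}
Let Assumptions~\ref{a1}--\ref{a4} hold. If $\kappa^2p=o(1)$, then $n^{1/2}(\hdtau-\tau)/\sigma_n\rightsquigarrow N(0,1)$.
\end{theorem}

When $\kappa=O(p/n)$, this allows $p=o(n^{2/3})$. The last result shows that the associated Wald intervals are asymptotically conservative.

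\begin{theorem}\label{thm:variance}
Under Assumptions~\ref{a1}--\ref{a4}, $\min_{0\le j\le3}\hat\sigma^2_{\HC j}/\sigma_n^2\ge1-a_n$ for some nonnegative $a_n=\oP(1)$.
\end{theorem}

\subsection{Comparison with existing results}

\citet{leiding} write each intercept as a ratio, expand the inverse Gram matrix in it, and analyze $\hat\Delta_t$ separately. They use vector and matrix concentration inequalities, which they derive from an empirical process inequality, a comparison with independent sampling and a norm bound for independent matrix sums. They also compute the exact variance of a quadratic form and bound its coefficients case by case. Lemmas~\ref{lem:moments} and~\ref{lem:gram} below replace all of these tools. Their tools give tail bounds and sharper constants, which ours do not, but the theorems need neither.

The closest later work is \citet{chiang}. Like them, we include the intercept in the hat matrix and work with centered inverse probability weights. Their Theorem~1 gives a second-order expansion whose remainder involves $\kappa^2p+\kappa^3p(\log p)^2$. That expansion already yields asymptotic normality under $\kappa^2p\to0$, so we do not claim the removal of the logarithm from Theorem~\ref{thm:debiased} as new. \citet{songa} constructs higher order corrections from a Neumann series and analyzes them with matrix concentration and a Poincar\'e inequality. \citet{lu} and \citet{su} reach larger $p$ with different estimators. \citet{zou} obtain exponential tails for the quadratic form of Lei and Ding by decoupling. These papers pursue finer conclusions than ours. Our contribution is the short route to the original theorems.

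Several ingredients of that route are known. Inequality~\eqref{eq:d} is the usual argument for sketched least squares \citep{drineas}. Lemma~\ref{lem:moments} combines Schur's test with the classical use of a zero sum to reduce mixed moments. Lemma~\ref{lem:gram} is a bound of the type proved by \citet{rudelson}. Its proof in Section~\ref{sec:general} specializes the exchangeable pair argument of \citet{mackey}, which builds on the methods of Stein and Chatterjee. \citet{songb} uses the same swap of two units to bound the bias of regression adjustment.

\begin{thebibliography}{99}

\bibitem[Chiang et~al.(2023)]{chiang}
Chiang, H.~D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469. Also circulated as: Regression adjustment in completely randomized experiments with many covariates.

\bibitem[Drineas et~al.(2011)]{drineas}
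Drineas, P., Mahoney, M.~W., Muthukrishnan, S. and Sarl\'os, T. (2011). Faster least squares approximation. \emph{Numer. Math.} \textbf{117}, 219--249.

\bibitem[Freedman(2008)]{freedman}
Freedman, D.~A. (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} \textbf{40}, 180--193.

\bibitem[H\'ajek(1960)]{hajek}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{5}, 361--374.

\bibitem[Lei and Ding(2021)]{leiding}
Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} \textbf{108}, 815--828. arXiv:1806.07585.

\bibitem[Lin(2013)]{lin}
Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Statist.} \textbf{7}, 295--318.

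\bibitem[Lu et~al.(2023)]{lu}
Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

\bibitem[Mackey et~al.(2014)]{mackey}
Mackey, L., Jordan, M.~I., Chen, R.~Y., Farrell, B. and Tropp, J.~A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} \textbf{42}, 906--945.

\bibitem[Neyman(1923)]{neyman}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} \textbf{5} (1990), 465--472.

\bibitem[Rudelson(1999)]{rudelson}
Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} \textbf{164}, 60--72.

\bibitem[Song(2025a)]{songa}
Song, D. (2025a). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

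\bibitem[Song(2025b)]{songb}
Song, D. (2025b). Design-based finite-sample analysis for regression adjustment. arXiv:2511.15161.

\bibitem[Su et~al.(2023)]{su}
Su, F., Mou, W., Ding, P. and Wainwright, M.~J. (2023). A decorrelation method for general regression adjustment in randomized experiments. arXiv:2311.10076.

\bibitem[Zou et~al.(2026)]{zou}
Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\bigskip
\begin{center}
{\Large\bf Supplementary Material: Proofs}
\end{center}

Section~\ref{sec:lemmas} states two lemmas, Section~\ref{sec:proofs} derives the theorems from them, and Sections~\ref{sec:moments} and~\ref{sec:gram} prove the lemmas.

\section{Technical Lemmas}\label{sec:lemmas}

\subsection{General results for sampling without replacement}

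Assume $n\ge4$ and fix an arm $t$. Put $L=n/n_t$ and $v=L-1=n_{1-t}/n_t$, and define
\[
w_i=\begin{cases}v,& i\in\T_t,\\ -1,& i\notin\T_t,\end{cases}
\qquad W=\diag(w).
\]
Thus $1+w_i$ is $L$ times the indicator of $i\in\T_t$. The $w_i$ are exchangeable, with $\sum_iw_i=0$, $|w_i|\le L$ and $\E w_i^2=v$. Assumption~\ref{a1} says that $L=O(1)$ in both arms.

\begin{lemma}\label{lem:moments}
For every fixed $a\in\R^n$ and $Q\in\R^{n\times n}$,
\[
\E(a\tran w)^2\le2L\|a\|^2,\qquad
\E(w\tran Qw-v\tr Q)^2\le32L^4\|Q\|_F^2 .
\]
\end{lemma}

Theorems~\ref{thm:lin} and~\ref{thm:debiased} also use the following classical result.

\begin{proposition}[\citealp{hajek}]\label{prop:clt}
Let Assumption~\ref{a1} hold, and let $c\in\R^n$ be fixed and nonzero with $\one\tran c=0$ and $\|c\|_\infty/\|c\|\to0$. Then $\sum_{i\in\T_1}c_i$ divided by $(n_1n_0)^{1/2}\|c\|/n$ converges in distribution to $N(0,1)$.
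\end{proposition}

\subsection{A result for the regression setting}

Let $P=H+n^{-1}\one\one\tran$ be the orthogonal projection onto the span of $(\one,X)$. Denote its columns by $P_1,\ldots,P_n$ and its diagonal by $h$, so that $h_i=H_{ii}+1/n$. Since $\kappa\ge1/n$,
\begin{equation}\label{eq:h}
\|P_i\|^2=h_i\le\min(1,2\kappa),\qquad \sum_ih_i=p+1 .
\end{equation}

\begin{lemma}\label{lem:gram}
Under Assumptions~\ref{a1} and~\ref{a2}, $\|PWP\|_{\op}=\oP(1)$.
\end{lemma}

In particular, with probability tending to one,
\begin{equation}\label{eq:lower}
L\sum_{i\in\T_t}z_i^2=z\tran(I+PWP)z\ge\tfrac12\|z\|^2\qquad\text{for all $z$ in the range of $P$.}
\end{equation}
On this event the least squares fit in arm $t$ is unique.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the asymptotic expansions}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Fix an arm $t$, write $e=e(t)$, and define two vectors in $\R^n$:
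\[
d=(\hat\mu_t-\mu_t)\one+X(\hat\beta_t-\beta_t),\qquad u=e-d .
\]
Then $u_i=\hat e_i$ for $i\in\T_t$, so the normal equations read $P(I+W)u=0$. Since $Pe=0$ and $Pd=d$, they become
\begin{equation}\label{eq:normal}
d=PWu=PWe-PWPd .
\end{equation}

First, we bound $d$. Lemma~\ref{lem:moments}, applied to each coordinate, gives $\E\|PWe\|^2\le2L\sum_ih_ie_i^2\le4L\kappa\|e\|^2$. On the event $\|PWP\|_{\op}\le1/2$, equation~\eqref{eq:normal} gives
\begin{equation}\label{eq:d}
\|d\|\le2\|PWe\| .
\end{equation}
By Lemma~\ref{lem:gram}, therefore, $\|d\|=\OP(\kappa^{1/2}\|e\|)$.

Second, we derive exact formulas for the errors. Put $r=WPw-vh$ and $s=Wh$. Using $P\one=\one$ and applying $d=PWu$ twice, we get
\[
n(\hat\mu_t-\mu_t)=\one\tran d=w\tran u=w\tran e-w\tran PWu=w\tran e-r\tran u-vh\tran u .
\]
Both the population and the sample residuals sum to zero, so $h_i$ may replace $H_{ii}$ in $\Delta_t$ and $\hat\Delta_t$. Hence $n\Delta_t=h\tran e=h\tran u+h\tran d$ and $n\hat\Delta_t=h\tran(I+W)u=h\tran u+s\tran u$. Adding $v$ times either expression cancels $vh\tran u$:
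\begin{align}
n(\hat\mu_t+v\Delta_t-\mu_t)&=w\tran e-r\tran u+vh\tran d,\label{eq:id1}\\
n(\hat\mu_t+v\hat\Delta_t-\mu_t)&=w\tran e-r\tran u+vs\tran u.\label{eq:id2}
\end{align}

Third, we bound the terms after $w\tran e$. For fixed $a\in\R^n$, we have $a\tran s=\sum_ia_ih_iw_i$ and $a\tran r=w\tran Qw-v\tr Q$, where $Q=\diag(a)P$ satisfies $\|Q\|_F^2=\sum_ia_i^2h_i$. Lemma~\ref{lem:moments} and \eqref{eq:h} show that both $g=r$ and $g=s$ satisfy
\[
\E(a\tran g)^2\le64L^4\kappa\|a\|^2 .
\]
Taking $a=e$ gives $g\tran e=\OP(\kappa^{1/2}\|e\|)$. Taking $a=P_i$ and summing over $i$ gives $\E\|Pg\|^2\le64L^4\kappa(p+1)$. Since $u=e-Pd$,
\[
|g\tran u|\le|g\tran e|+\|Pg\|\,\|d\|=\OP\{(\kappa^{1/2}+\kappa p^{1/2})\|e\|\}=\OP(n\delta_n).
\]
Likewise $|h\tran d|\le\|h\|\,\|d\|=\OP(n\delta_n)$, because $\|h\|^2\le2\kappa(p+1)$.

Finally, $w\tran e/n=n_t^{-1}\sum_{i\in\T_t}e_i(t)$. Divide \eqref{eq:id1} and \eqref{eq:id2} by $n$, and subtract the formulas for $t=0$ from those for $t=1$.
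\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Lemma~\ref{lem:moments} gives $\taue=\OP\{(\cE_2/n)^{1/2}\}$. Combine this with Theorem~\ref{thm:expansion}, \eqref{eq:Delta} and $\kappa\le1$.
\end{proof}

\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Theorems~\ref{thm:lin} and~\ref{thm:debiased}]
Let $c=e(1)/n_1+e(0)/n_0$. Then $\one\tran c=0$ and $\taue=\sum_{i\in\T_1}c_i$, and expanding the squares shows that $\sigma_n^2=n_1n_0\|c\|^2/n$. Assumption~\ref{a3} and $2xy\le x^2+y^2$ give
\begin{equation}\label{eq:sigma}
\|c\|^2\ge\eta\sum_{t=0,1}\frac{\|e(t)\|^2}{n_t^2}\ge\frac{\eta\cE_2}{n},
\qquad\text{so that}\qquad \cE_2=O(\sigma_n^2).
\end{equation}
Since $\|c\|_\infty=O(\cE_\infty/n)$, Assumption~\ref{a4} implies $\|c\|_\infty/\|c\|\to0$. Proposition~\ref{prop:clt} now gives $n^{1/2}\taue/\sigma_n\rightsquigarrow N(0,1)$. By \eqref{eq:sigma}, $n^{1/2}\delta_n/\sigma_n\to0$ if $\kappa^2p=o(1)$, and $n^{1/2}\Delta/\sigma_n\to0$ if $n\Delta^2=o(\cE_2)$. Both results follow from Theorem~\ref{thm:expansion}.
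\end{proof}

\subsection{Proof of the result on variance estimators}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
We keep the notation $e$ and $d$ for arm $t$. Since $\hat e_i=e_i-d_i$ on $\T_t$ and $\|d\|=\OP(\kappa^{1/2}\|e\|)$,
\[
\Big|\sum_{i\in\T_t}(\hat e_i^2-e_i^2)\Big|\le\|d\|(2\|e\|+\|d\|)=\oP(n\cE_2).
\]
Also $\sum_ie_i^4\le\cE_\infty^2\,n\cE_2=o(n^2\cE_2^2)$, so Lemma~\ref{lem:moments} gives $L\sum_{i\in\T_t}e_i^2-\|e\|^2=\sum_iw_ie_i^2=\oP(n\cE_2)$. Summing over the arms and using \eqref{eq:sigma},
\[
\hat\sigma^2_{\HC0}=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}+\oP(\cE_2)\ge\sigma_n^2\{1-\oP(1)\}.
\]
On the event \eqref{eq:lower}, $X_t\tran X_t\succeq X\tran X/(2L)$, and so $H_{t,ii}\le2L\kappa=o(1)$. Moreover, $p\le n\kappa=o(n_t)$. Hence $\max_{i,j}|\zeta_{ij}^2-1|=\oP(1)$, and the bound extends to $j=1,2,3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:moments}}\label{sec:moments}

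Suppose that random variables $Z_\alpha$ satisfy $\sum_\beta|\E Z_\alpha Z_\beta|\le K$ for every $\alpha$. Expanding the square and using $2|a_\alpha a_\beta|\le a_\alpha^2+a_\beta^2$ gives
\begin{equation}\label{eq:schur}
\E\Big(\sum_\alpha a_\alpha Z_\alpha\Big)^2\le K\sum_\alpha a_\alpha^2 .
\end{equation}
Multiply $\sum_iw_i=0$ by $w_1$, by $w_1^2w_2$ and by $w_1w_2w_3$, and take expectations. By exchangeability,
\begin{align*}
(n-1)\,\E w_1w_2&=-v,\\
(n-2)\,\E w_1^2w_2w_3&=-\E w_1^3w_2-\E w_1^2w_2^2,\\
(n-3)\,\E w_1w_2w_3w_4&=-3\,\E w_1^2w_2w_3 .
\end{align*}
By the first line, the family $(w_i)$ satisfies \eqref{eq:schur} with $K=2v\le2L$. This proves the first inequality.

Next consider the family $(w_iw_j)_{i\ne j}$. An ordered pair shares both indices with $2$ ordered pairs, exactly one index with $4(n-2)$, and no index with $(n-2)(n-3)$. By the other two lines and $|w_i|\le L$, we may take $K=(2+8+6)L^4=16L^4$. Finally, $(w_i-v)(w_i+1)=0$ gives $w_i^2-v=(v-1)w_i$, so
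\[
w\tran Qw-v\tr Q=\sum_{i\ne j}Q_{ij}w_iw_j+(v-1)\sum_iQ_{ii}w_i .
\]
By $(x+y)^2\le2x^2+2y^2$, its second moment is at most $32L^4\sum_{i\ne j}Q_{ij}^2+4L^3\sum_iQ_{ii}^2\le32L^4\|Q\|_F^2$. \qed

\section{Proof of Lemma~\ref{lem:gram}}\label{sec:gram}

Write $D=PWP$. Section~\ref{sec:short} is a shortcut that suffices for Theorems~\ref{thm:lin} and~\ref{thm:debiased}. Section~\ref{sec:general} proves the whole lemma and does not depend on the shortcut.

\subsection{The case $\kappa^2p=o(1)$}\label{sec:short}

The $(k,l)$ entry of $D^2$ is the quadratic form $\sum_{i,j}P_{ki}P_{ij}P_{jl}w_iw_j$. Apply Lemma~\ref{lem:moments} to each entry, sum over $k$ and $l$, and use \eqref{eq:h}:
\[
\E\|D^2-vP\diag(h)P\|_F^2\le32L^4\sum_{i,j}h_ih_jP_{ij}^2\le128L^4\kappa^2(p+1).
\]
Hence $\|D\|_{\op}^2=\|D^2\|_{\op}\le2v\kappa+\OP(\kappa p^{1/2})=\oP(1)$. \qed

\subsection{The general case}\label{sec:general}

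We follow \citet{mackey}. For symmetric matrices $A,B$ and an integer $k\ge1$, a special case of their Lemma~3.4 is
\begin{equation}\label{eq:trace}
\tr\{(A-B)(A^{2k-1}-B^{2k-1})\}\le\frac{2k-1}{2}\tr\{(A-B)^2(A^{2k-2}+B^{2k-2})\}.
\end{equation}
For scalars, this is the trapezoid bound for the integral of the convex function $x^{2k-2}$. For matrices, take orthonormal eigenbases $(\phi_\alpha)$ of $A$ and $(\psi_\beta)$ of $B$, with eigenvalues $(\lambda_\alpha)$ and $(\theta_\beta)$. Both sides expand into terms $\tr(A^lB^m)=\sum_{\alpha,\beta}\lambda_\alpha^l\theta_\beta^m(\phi_\alpha\tran\psi_\beta)^2$. Thus \eqref{eq:trace} is a sum of scalar inequalities with nonnegative weights.

Let $V_i=LP_iP_i\tran$. Then $\sum_iV_i=LP$, $D=\sum_{i\in\T_t}V_i-P$, and $\sum_iV_i^2=L\sum_ih_iV_i\preceq2L^2\kappa P$. Swapping a unit $i\in\T_t$ with a unit $j\notin\T_t$ changes $D$ into $\tilde D=D-V_i+V_j$. Sum over all $n_t(n-n_t)$ swaps and use $(V_i-V_j)^2\preceq2V_i^2+2V_j^2$ to obtain
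\begin{equation}\label{eq:swap}
\swaps(D-\tilde D)=n\sum_{i\in\T_t}V_i-n_tLP=nD,\qquad
\swaps(D-\tilde D)^2\preceq2n\sum_iV_i^2\preceq4nL^2\kappa P .
\end{equation}
Swaps are reversible and $\T_t$ is uniform, so $\E\swaps f(D,\tilde D)=\E\swaps f(\tilde D,D)$ for every function $f$. Let $M_k=\E\tr(PD^{2k})$, so that $M_0=p+1$ and $M_k=\E\tr D^{2k}$ for $k\ge1$. This symmetry, \eqref{eq:trace} and \eqref{eq:swap} give
\begin{align*}
2nM_k&=\E\swaps\tr\{(D-\tilde D)(D^{2k-1}-\tilde D^{2k-1})\}\\
&\le(2k-1)\,\E\swaps\tr\{(D-\tilde D)^2D^{2k-2}\}\le4n(2k-1)L^2\kappa\,M_{k-1}.
\end{align*}
By induction, $M_k\le(p+1)(4kL^2\kappa)^k$. Take $k=\lceil\log(p+1)\rceil$, so that $p+1\le3^k$. Jensen's inequality and Assumptions~\ref{a1} and~\ref{a2} then yield $\E\|D\|_{\op}^2\le M_k^{1/k}\le12kL^2\kappa=o(1)$. \qed

\end{document}
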